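# Well-posedness at every optimal solution for locally convex cone-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether one small perturbation can make a cone-valued minimization problem well-posed at all of its optimal solutions. Consider a function from an arbitrary metric space into a full locally convex cone, continuous in the lower topology and with proper values relative to a neighborhood $v$. We show that adding a suitable small continuous multiple of $v$ achieves this. Such perturbations are residual when the function is continuous with separable range, but need not be residual under lower continuity. For continuous maps from a separable metric space into an ordered Banach space, well-posedness at every solution is generic, except possibly when the cone is contained in, and solid in, a proper closed subspace of finite codimension. For a compact metric domain $X$ and a nonzero closed pointed convex cone of codimension $k$ in $\mathbb R^m$, it is generic if and only if $\dim(Z\times Z)<m$, where $Z$ is the largest open subset of $X$ of dimension less than $k$. On the $n$-cube it fails exactly when $m/2\le n<k$.

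**Keywords** Locally convex cones · Well-posedness · Variational principles · Baire category · Covering dimension

**Mathematics Subject Classification** 46N10 · 49K40 · 90C29 · 54F45

## 1 Introduction

Azizi Mayvan and Motallebi [1] studied optimization problems with values in the locally convex cones of Keimel and Roth [13]. They gave conditions for well-posedness at a given optimal solution; in particular, Tykhonov well-posedness of an associated scalar problem suffices [1, Theorem 3.7]. For real-valued functions on complete metric spaces, well-posedness is generic [5,6]. A cone-valued problem, however, may have uncountably many solutions, each with its own scalar problem, and Baire's theorem handles only countably many of these at a time.

The closest earlier results concern one solution, or most members of a family. Vector variational principles such as [9] produce one efficient point. For solid cones in Banach spaces, Rocca [15] proved density of problems that are well-posed at some solution, and genericity of this property among convex problems. Topalova and Zlateva [16] make a parametric family of scalar problems well-posed for a dense $G_\delta$ set of parameters, and show that one cannot in general reach all parameters.

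Here we treat all solutions simultaneously, without convexity. In Section 2, we prove a variational principle of this kind for lower continuous functions with proper values. It requires no completeness or separability of the metric domain (Theorem 2.1). For continuous functions with separable range, we show that the perturbations are residual (Theorem 2.2). In Section 3, we consider ordered Banach spaces, where the perturbation must take its values in the space itself. We settle separable domains for all but one class of cones (Theorem 3.1). On compact domains we determine the exact obstruction, which is dimension-theoretic (Theorem 3.2). Corollary 3.2 applies this to uniqueness in equality-constrained problems for all right-hand sides at once.

We use the terminology of [1,13]. A *full locally convex cone* $(\mathcal P,\mathcal V)$ is a preordered cone containing a downward directed set $\mathcal V$ of nonnegative elements, closed under sums and positive multiples. For all $a\in\mathcal P$ and $v\in\mathcal V$, one requires $0\le a+\lambda v$ for some $\lambda>0$. Every locally convex cone is a subcone of a full one. The sets $\{b:b\le a+v\}$ and $\{b:a\le b+v\}$ are the *upper* and *lower* neighborhoods of $a$, and their intersections define the *symmetric* topology. We write $a\preceq_v b$ if $a\le b+tv$ for all $t>0$, and put
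$$\varphi_{v,b}(a)=\inf\{t>0:a\le b+tv\}.$$

For $f:X\to\mathcal P$, a point $y$ is an *optimal solution* of $(X,f,\le)$ if $f(x)\le f(y)$ implies $f(y)\le f(x)$. The definition for $(X,f,\preceq_v)$ is analogous. The optimal solutions of the global problem $(X,f,\preceq)$ are those that are optimal for every $\preceq_v$. A problem is *well-posed at* an optimal solution $y$ if $x_i\to y$ whenever $f(x_i)\to f(y)$ in the corresponding upper topology.

Throughout, $(X,d)$ is a nonempty metric space and $U(x,r)$ is an open ball. Spaces of bounded functions carry the supremum norm, and a property is *generic* if it holds on a residual set. We use two standard facts [12, Section 8]. First, a set is meager if every nonempty open set has a nonempty open subset in which it is meager. Second, consider the *Banach–Mazur game*, in which two players alternately choose decreasing nonempty open sets. If the second player can force their intersection to lie in $W$, then $W$ is residual.

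## 2 Perturbed problems and strong solutions

In this section, $(\mathcal P,\mathcal V)$ is full and $v\in\mathcal V$ is fixed. We reduce the problem to one about an asymmetric cost function, prove the variational principle, and then study the category of the set of successful perturbations.

**Definition 2.1** A point $y\in X$ is a *$v$-strong solution* for $f:X\to\mathcal P$ if for every $\varepsilon>0$ there is $\eta>0$ such that $f(x)\le f(y)+\eta v$ implies $d(x,y)<\varepsilon$.

Equivalently, the scalar problem $(X,\varphi_{v,f(y)}\circ f)$ is Tykhonov well-posed. Such a point is optimal for $\le$ and for $\preceq_v$. Each of the three problems $(X,f,\le)$, $(X,f,\preceq_v)$, $(X,f,\preceq)$ that has $y$ as a solution is well-posed at $y$.

We call $b\in\mathcal P$ *$v$-proper* if $nv\le b+v$ fails for some $n\in\mathbb N$. In $\overline{\mathbb R}$ this excludes only $+\infty$. Among the convex subsets of $\mathbb R^n$, ordered by inclusion and with $v$ a ball, it excludes only $\mathbb R^n$. We call $f$ *bounded below* if there is $M>0$ with $0\le f(x)+Mv$ for all $x$. Put
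$$\psi(a,b)=\inf\{t-s:\ s,t\ge0,\ a+sv\le b+tv\}.$$

**Lemma 2.1** *The following hold:*

(a) *$\psi(a+\alpha v,b+\beta v)=\psi(a,b)+\alpha-\beta$ for $\alpha,\beta\ge0$. Also, $\psi(a,b')\le\psi(a,b)+\psi(b,b')$ whenever both terms on the right are less than $+\infty$.*

(b) *$\varphi_{v,b}(a)=\max\{\psi(a,b),0\}$.*

(c) *If $a,b$ are $v$-proper, then $\psi(b,b)=0$ and $\psi(a,b)\ge\psi(0,b)-\psi(0,a)>-\infty$.*

*Proof* Part (a) follows by adding multiples of $v$ to the defining inequalities.

For (b), we use the weak cancellation law of [13]. If $a+sv\le b+sv$, induction gives $na+sv\le nb+sv$. Dividing by $n$ shows that $a\le b+\tau v$ for every $\tau>0$. Applying this with $b+\max\{t-s,0\}v$ in place of $b$ gives $\varphi_{v,b}(a)\le\max\{\psi(a,b),0\}$. The reverse inequality is clear.

For (c), the lower boundedness of elements gives $\psi(0,b)<+\infty$. If $\psi(0,b)=-\infty$, then (a) and (b) give $nv\le b+v$ for all $n$. Thus $\psi(0,a)$ and $\psi(0,b)$ are finite, and (c) follows from (a) and $\psi(b,b)\le 0$. □

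A *cost* on a set is a function $c$ of two variables, with values in $(-\infty,+\infty]$, satisfying $c(x,x)=0$ and the triangle inequality. For a real function $g$, we define a new cost by
$$c_g(x,y)=c(x,y)+g(x)-g(y).$$
A point $y$ is an *$\eta$-solution* of $c$ if $c(x,y)\ge-\eta$ for all $x$. A $0$-solution is called a *weak solution*. By the triangle inequality,
$$\text{a minimizer } s \text{ of } c(\cdot,y) \text{ is a weak solution, and } c(s,y)\le0. \tag{2.1}$$

If $f$ has $v$-proper values, then $c(x,y)=\psi(f(x),f(y))$ is a cost. For $g\ge0$, the cost of $f_g=f+gv$ is $c_g$. If $f$ is bounded below, so is each function $c(\cdot,y)$, by Lemma 2.1 (c).

**Lemma 2.2** *If $f$ has $v$-proper values and $g>0$, then every optimal solution of $(X,f_g,\le)$, $(X,f_g,\preceq_v)$ or $(X,f_g,\preceq)$ is a weak solution of $c_g$.*

*Proof* Suppose $y$ is optimal and $c_g(x,y)<0$. Take $0<\tau<\min\{g(y),-c_g(x,y)\}$ and put $b=f(y)+(g(y)-\tau)v$. Then $\psi(f_g(x),b)<0$, so $f_g(x)\le b+\tau v=f_g(y)$. Optimality gives $c_g(y,x)\le0$, whence $c_g(y,y)<0$, a contradiction. □

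The next lemma excludes ties at all points of a set of any cardinality. Its selection procedure is modelled on the semi-kernel argument of Chvátal and Lovász [4]. The descent of ordinals resembles the proof that the ideal of bounded subsets of a regular cardinal is not precipitous [11, Chapter 22].

**Lemma 2.3** *Let $c$ be a cost on a set $D$. For generic $h\in\ell_\infty(D)$,*
$$\inf_{x\ne y}c_h(x,y)\neq0\qquad\text{for every }y\in D.$$

*Proof* Call $y$ *tied for $h$* if this infimum is $0$. We first prove the following claim.

*Given a nonempty open set $O\subseteq\ell_\infty(D)$ and an injection $\ell$ of $D$ into the ordinals, there are a nonempty open $O'\subseteq O$ and another such injection $\ell'$ with $\ell'(y)<\ell(y)$ whenever $y$ is tied for some $h\in O'$.*

Translating, we may assume that $O$ contains the ball of radius $4\delta$ about $0$. Define $A\subseteq D$ by recursion on $\ell$: a point $a$ belongs to $A$ if there is no $a'\in A$ with $\ell(a')<\ell(a)$ and $c(a',a)<\delta$. Every $y\in D$ then has some $a\in A$ with $c(a,y)<\delta$.

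Let $A_1$ consist of those $a\in A$ for which some $\sigma(a)\in A\setminus\{a\}$ satisfies $c(\sigma(a),a)<\delta$, and fix such a choice of $\sigma$. The definition of $A$ forces $\ell(\sigma(a))>\ell(a)$. Put
$$S=\sigma(A_1)\cup(A\setminus A_1).$$
Every $y\in D$ has some $s\in S$ with $c(s,y)<2\delta$. Let $O'$ be the open ball of radius $\delta/4$ about $-3\delta\mathbf 1_S$, and let $h\in O'$.

If $y\notin S$, then $c_h(s,y)<2\delta-3\delta+\delta/2<0$ for some $s\in S$, so $y$ is not tied.

Let $y\in A\setminus A_1$. For $x\in S\setminus\{y\}$ we have $c_h(x,y)\ge\delta/2$. For $x\notin S$, choose $s\in S$ with $c(s,x)<2\delta$. Since $c(s,y)\ge0$, we get $c(x,y)>-2\delta$, and hence $c_h(x,y)\ge\delta/2$. Again $y$ is not tied.

Thus all tied points lie in $\sigma(A_1)$. On this set define
$$\ell'(y)=\min\{\ell(a):a\in A_1,\ \sigma(a)=y\}.$$
This function is injective and satisfies $\ell'<\ell$. Any injective extension to $D$ proves the claim.

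In the Banach–Mazur game, the second player starts from any injection $\ell_0$ and uses the claim at each move to pass from $\ell_n$ to $\ell_{n+1}$. Suppose $h$ belongs to all the chosen sets and $y$ is tied for $h$. Then $\ell_0(y)>\ell_1(y)>\cdots$, which is impossible. □

**Theorem 2.1** *Let $X$ be any metric space, and let $f:X\to\mathcal P$ be continuous in the lower topology, with $v$-proper values. For every $\varepsilon>0$ there is a continuous $g:X\to(0,\varepsilon)$ such that:*

(a) *every optimal solution of $(X,f_g,\le)$, $(X,f_g,\preceq_v)$ or $(X,f_g,\preceq)$ is $v$-strong. In particular, these problems are well-posed at all of their solutions.*

*If $f$ is also bounded below and $X_0\subseteq X$ is countable, then $g$ can be chosen so that, in addition:*

(b) *for every $x\in X_0$ there is a $v$-strong solution $s$ with $f_g(s)\preceq_v f_g(x)$. If $X$ is separable, this can be achieved for every $x\in X$.*

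*Proof* Fix $0<\delta<\varepsilon/4$. Lower continuity gives $\limsup_{y\to x}c(x,y)\le0$. Choose $r_x\in\{2^{-n}:n\ge0\}$ with $c(x,y)\le\delta$ for $y\in U(x,r_x)$.

We first select a discrete set of centers, as in the proof that metric spaces are D-spaces (see [2]). Consider the points $x$ with $r_x=2^{-n}$ that lie in no ball $U(x',r_{x'})$ with $x'\in D_0\cup\dots\cup D_{n-1}$. Let $D_n$ be a maximal set of such points with mutual distances at least $2^{-n}$, and put $D=\bigcup_nD_n$. The balls $U(x,r_x)$, $x\in D$, cover $X$. Distinct centers satisfy $d(x,x')\ge\max\{r_x,r_{x'}\}$.

The closed balls $W_x$ of radius $r_x/4$ about the points $x\in D$ are therefore disjoint. They also form a locally finite family. Indeed, let $y\in U(x,r_x)$ with $x\in D_n$, and put $\tau=r_x-d(x,y)$. If $j>n$ and $2^{-j}<\tau$, the balls $W_{x'}$ with $x'\in D_j$ miss $U(y,\tau/2)$. For each of the finitely many other $j$, these balls have mutual distances at least $2^{-j-1}$.

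By Lemma 2.3, choose $\gamma:D\to(0,\delta)$ for which no point of $D$ is tied. For $x\in D$, choose a continuous $\omega_x:[0,\infty)\to[0,\delta]$ with $\omega_x(0)=0$ and $c(x,y)\le\omega_x(d(x,y))$ on $W_x$. Define
$$g(y)=\min\Big\{4\delta,\ \gamma(x)+\omega_x(d(x,y))+\frac{16\delta\, d(x,y)}{r_x}\Big\}\qquad(y\in W_x),$$
and put $g=4\delta$ elsewhere. Then $g$ is continuous and agrees with $\gamma$ on $D$.

For $y\in W_x$ put $\pi(y)=x$. For any other $y$, let $\pi(y)\in D$ be a center with $y\in U(\pi(y),r_{\pi(y)})$. The definition of $g$ gives
$$c_g(\pi(y),y)\le-2\delta\min\{1,d(\pi(y),y)\}\qquad(y\in X). \tag{2.2}$$
Consequently,
$$c_g(z,y)\ge c_\gamma(\pi(z),y)+2\delta\min\{1,d(\pi(z),z)\}\qquad(z\in X,\ y\in D). \tag{2.3}$$

Let $y$ be a weak solution of $c_g$. By (2.2), $y\in D$. Since $y$ is not tied, $\beta=\inf_{x\in D\setminus\{y\}}c_\gamma(x,y)$ is positive. Now (2.3) yields
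$$c_g(z,y)\ge\min\{\beta,\ 2\delta,\ 2\delta\, d(z,y)\}\qquad(z\in X).$$
Thus $y$ is $v$-strong, and Lemma 2.2 gives (a).

For (b), fix $y\in D$. The function $c_\gamma(\cdot,y)$ attains its infimum on $D$ for all $\gamma$ in a dense open subset of $\ell_\infty(D)$: it suffices to lower $\gamma$ slightly at one almost minimizing point. We may therefore require attainment for all $y\in\pi(X_0)$. If $X$ is separable, then $D$ is countable and we may require it for all $y\in D$.

Let $s$ be the minimizer corresponding to $y=\pi(x)$. By (2.1) and (2.3), $s$ is a weak solution on $X$, hence $v$-strong. Finally, $c_g(s,x)\le c_g(s,y)+c_g(y,x)\le0$. □

**Remark 2.1** Without separability, (b) cannot be required for all $x$. Give $X=\omega_1$ the discrete metric, and take $\mathcal P=\ell_\infty(\omega_1)$, $v=\mathbf 1$ and $f(\alpha)=-\mathbf 1_{[0,\alpha)}$. If $\alpha$ is $v$-strong for $f_g$, then $g(\beta)>g(\alpha)$ for all $\beta>\alpha$. There are thus only countably many strong solutions. If $0<g<1$, none of them dominates an ordinal larger than all of them.

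For a cost $c$ on $X$, put $\rho(x,y)=\max\{c(x,y),c(y,x)\}$. This is a pseudometric, possibly taking the value $+\infty$. We call $c$ *continuous* if $x_n\to x$ implies $\rho(x_n,x)\to0$.

We say that $c$ *separates* a pair $(A,B)$ of subsets of $X$ if, for some $\eta>0$, we have $c(x,y)\ge\eta$ for all $x\in B$ and all $\eta$-solutions $y\in A$. This property survives any change of $c$ by at most $\eta/2$.

**Lemma 2.4** *Let $c$ be a continuous cost, let $d(A,B)>0$, and let $\delta>0$. There is a continuous $\theta:X\to[0,2\delta]$ such that $c_\theta$ separates $(A,B)$.*

*Proof* Put $w=\min\{\delta/10,d(A,B)/3\}$, and let $A^+,B^+$ be the open $w$-neighborhoods of $A,B$. Define
$$S=X\setminus\{a\in A^+:c(b,a)<\delta\text{ for some }b\in B^+\}.$$
Since $B^+\subseteq S$, every $y\in X$ has some $s\in S$ with $c(s,y)<\delta$. Let $d'=\max\{d,\rho\}$ and $\theta=2\delta\min\{1,d'(\cdot,S)/w\}$.

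Let $y$ be a $2w$-solution of $c_\theta$. Then $d'(y,S)<w$, since otherwise $c_\theta(s,y)<-\delta$ for some $s\in S$. Choose $s_y\in S$ with $d'(s_y,y)<w$. From $-2w\le c_\theta(s_y,y)<w-\theta(y)$ we get $\theta(y)<3w$.

Suppose that $y\in A$ is a $w$-solution of $c_\theta$ and that $c_\theta(x,y)<w$ for some $x\in B$. The triangle inequality shows that $x$ is a $2w$-solution. Hence
$$c(s_x,s_y)\le2w+c_\theta(x,y)-\theta(x)+\theta(y)<6w<\delta.$$
This is impossible, because $s_x\in B^+$ and $s_y\in A^+\cap S$. □

Let $\mathcal G=\{g\in C_b(X):\inf g>0\}$, an open subset of $C_b(X)$.

**Theorem 2.2** *Let $f:X\to\mathcal P$ have $v$-proper values and be continuous in the symmetric topology. Suppose that $(X,\rho)$ is separable, as is the case if $X$ or $f(X)$ is separable. Then assertion* (a) *of Theorem 2.1 holds for generic $g\in\mathcal G$.*

*If moreover $X$ is complete and $f$ is bounded below, then generic $g$ also has the following property: for all $x\in X$ and $\varepsilon>0$, some $v$-strong solution $s$ satisfies $f_g(s)\le f_g(x)+\varepsilon v$.*

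*Proof* Fix $\varepsilon>0$. Let $W_\varepsilon$ be the set of $h\in\mathcal G$ such that every weak solution $y$ of $c_h$ satisfies
$$\inf\{c_h(x,y):d(x,y)\ge3\varepsilon\}>0.$$
By Lemma 2.2, the first assertion follows once each $W_\varepsilon$ is shown to be residual.

Let $g\in\mathcal G$ and $\delta>0$. The pseudometric $\rho(x,y)+|g(x)-g(y)|$ is separable. Hence there is a countable set $S$ such that every $y$ has some $s\in S$ with $c_g(s,y)<\delta$. Let $O$ be the set of $h\in\mathcal G$ at distance less than $\delta/4$ from
$$g+2\delta\min\{1,d(\cdot,S)/\varepsilon\}.$$
For $h\in O$, all weak solutions of $c_h$ lie in $\bigcup_{s\in S}U(s,\varepsilon)$.

By Lemma 2.4, for each $s\in S$, the cost $c_h$ separates $(U(s,\varepsilon),X\setminus U(s,2\varepsilon))$ for a dense open set of $h$. Thus $W_\varepsilon$ is residual in $O$. Every nonempty open subset of $\mathcal G$ contains a set of the form $O$, so $W_\varepsilon$ is residual in $\mathcal G$.

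For the second assertion we use the standard argument of [5,6]. Fix $y$. The function $c_g(\cdot,y)$ is lower semicontinuous and bounded below. Consider the set of $g$ for which, for some $t>0$, the set
$$\{x:c_g(x,y)\le\inf c_g(\cdot,y)+t\}$$
has diameter less than $1/n$. It is open. It is also dense, as one sees by adding $\delta\min\{1,3n\,d(\cdot,x_0)\}$, where $x_0$ minimizes $c_g(\cdot,y)$ up to $\delta/2$. By completeness, $c_g(\cdot,y)$ attains its minimum for generic $g$.

Require this for all $y$ in a countable $\rho$-dense set. Given $x$, choose such a $y$ with $\rho(x,y)<\varepsilon/2$, and let $s$ be a minimizer. It is a weak solution by (2.1), hence $v$-strong, and
$$c_g(s,x)\le c_g(x,y)+c_g(y,x)=c(x,y)+c(y,x)<\varepsilon.\qquad\square$$

We do not know whether separability can be omitted in Theorem 2.2. Continuity cannot be weakened to lower continuity, even for two objectives on a compact space.

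**Example 2.1** Let $K=[-1,1]^{\mathbb N}$, and let $u(a)=\sup_na_n$, a lower semicontinuous function. On $X=K\times\{1,2\}$ define
$$f(a,1)=(0,u(a)),\qquad f(a,2)=(u(a),0).$$
Take $\mathcal P=\mathbb R^2$ with the coordinatewise order and $v=(1,1)$. We show that, for generic continuous $g$ with $0<g<1/4$, some minimal value of $f_g$ is attained twice.

Write $g_i=g(\cdot,i)$ and define the nonincreasing functions
$$\alpha_i(t)=\min\{g_i(a):u(a)+g_i(a)\le t\},\qquad 0\le t\le1/2.$$
Fix rationals $t<t'$ in this interval. Consider the condition that some $a$ satisfies $u(a)+g_i(a)<t'$ and $g_i(a)<\alpha_i(t)$. It is open, since $\alpha_i(t)$ is lower semicontinuous in $g$.

To see that it is dense, take $t<t''<t'$ and a minimizer $a$ for $\alpha_i(t'')$. Obtain $a^n$ by replacing the $n$th coordinate of $a$ with $t''-g_i(a)$. Then $a^n\to a$ and $u(a^n)+g_i(a^n)\to t''$. For small $\varepsilon$ and large $n$, subtract from $g_i$ a bump of height $\varepsilon$ at $a^n$, supported in the open set $\{u+g_i>t+\varepsilon\}$. This leaves $\alpha_i(t)$ unchanged, and $a^n$ now satisfies the condition.

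Hence both $\alpha_i$ are generically strictly decreasing. The nondecreasing self-map $\alpha_2\circ\alpha_1$ of $[0,1/2]$ has a fixed point $t$. Put $s=\alpha_1(t)$, so that $s,t>0$. By strict monotonicity, every minimizer for $\alpha_1(t)$ or $\alpha_2(s)$ satisfies its constraint with equality. Therefore $(s,t)$ is a minimal value of $f_g$, attained on both copies of $K$.

## 3 Ordering cones and generic well-posedness

In this section, $Y\neq\{0\}$ is a real Banach space ordered by a closed pointed convex cone $C$. It is a locally convex cone in which $a\le b+\varepsilon v$ means that $b-a$ lies in $C$ plus the ball of radius $\varepsilon$. Well-posedness at $y$ then says that
$$\operatorname{dist}(f(y)-f(x_n),C)\to0\quad\Longrightarrow\quad x_n\to y.$$
Here $f+gv$ is set-valued. We now allow only $Y$-valued perturbations, and find that the answer depends on $C$.

Let $L$ be the closed span of $C$, and let $C^*$ be the dual cone. We call $C$ *exceptional* if $L$ has finite codimension $k\ge1$ and $C$ has an interior point relative to $L$. In particular, a cone with dense span is never exceptional. The following lemma is a form of the description of compactly epi-Lipschitzian convex sets in [3].

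**Lemma 3.1** *Suppose that $C$ has empty interior and is not exceptional. For every compact $K\subseteq Y$ and $\tau>0$ there is $\mu\in C^*$ with $\|\mu\|=1$ and $|\mu|\le\tau$ on $K$.*

*Proof* Suppose not. Rescaling a finite $\tau/2$-net of $K$ gives vectors $y_1,\dots,y_N$ such that $T\mu=(\mu(y_i))_{i\le N}$ satisfies $|T\mu|\ge\|\mu\|$ on $C^*$. Then $T$ is injective on $L^\perp$, so $L$ has finite codimension.

The cone $T(C^*)$ is closed by the Banach–Alaoglu theorem. Its lineality space is $T(L^\perp)$, because $T\mu=-T\nu$ with $\mu,\nu\in C^*$ forces $\mu=-\nu$. Hence some linear functional on $\mathbb R^N$ vanishes on $T(L^\perp)$ and majorizes $\operatorname{dist}(\cdot,T(L^\perp))$ on $T(C^*)$. Its composition with $T$ is evaluation at a vector $e\in L$, and
$$\mu(e)\ge\inf_{\nu\in L^\perp}|T(\mu+\nu)|\ge\|\mu|_L\|\qquad(\mu\in C^*).$$
By the bipolar theorem, $C$ contains the unit ball of $L$ centered at $e$. So $C$ is solid or exceptional, a contradiction. □

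**Theorem 3.1** *Let $X$ be separable, let $f:X\to Y$ be continuous, and suppose that $C$ is not exceptional. For generic $g\in C_b(X,Y)$, the problem $(X,f+g,\le)$ is well-posed at every optimal solution. Moreover:*

(a) *if $C$ is solid, $X$ is complete and $f(X)$ has a lower bound, then solutions exist for generic $g$;*

(b) *if $C$ is not solid, then every point of $X$ is a solution for generic $g$.*

*Proof* Consider the countably many pairs $(A,B)=(U(s,1/n),X\setminus U(s,2/n))$, with $s$ in a countable dense subset of $X$.

Suppose that $e\in\operatorname{int}C$. The neighborhoods $\varepsilon e$ make $Y$ a full locally convex cone with the same upper topology. The cost of $f+g$ is
$$\inf\{t\in\mathbb R:(f+g)(x)\le(f+g)(y)+te\}.$$
It is continuous, depends on $g$ in a uniformly Lipschitz way, and has every optimal solution as a weak solution. Lemma 2.4, applied with perturbations $\theta e$, shows that it separates each pair $(A,B)$ for a dense open set of $g$. This gives well-posedness. The attainment argument in Theorem 2.2 applies unchanged and gives (a).

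Now suppose that $C$ is not solid. It suffices to show, for each pair, that the open set of $g$ satisfying
$$\inf_{y\in A,\ x\in B}\operatorname{dist}\big((f+g)(y)-(f+g)(x),C\big)>0 \tag{3.1}$$
is dense. Absorbing a given perturbation into $f$, we need only find an arbitrarily small such $g$.

After a uniformly small change, we may assume that $f=\sum_j\lambda_jw_j$, where $w_j\in Y$ and $(\lambda_j)$ is a countable locally finite partition of unity. Put $K_n=\operatorname{conv}\{w_1,\dots,w_n\}$. By local finiteness, there is a continuous $N:X\to[1,\infty)$ with $f(x)\in K_{\lfloor N(x)\rfloor}$.

Fix $\varepsilon>0$, and put $\beta=12^{-3}/2$ and $\tau=\varepsilon\beta/(4+8\varepsilon)$. By Lemma 3.1, choose inductively unit functionals $\mu_i\in C^*$ and vectors $u_i$ such that
$$\|u_i\|\le2,\qquad\mu_i(u_i)=-1,\qquad|\mu_i|\le\tau\ \text{ on }(K_i-K_i)\cup\{u_j:j<i\}.$$
For $j=0,1$ and $t\ge1$, put $\Gamma_j(t)=\sum_{n\ge1}(1-|t-n|)^+u_{2n+j}$. Take a continuous $\chi:X\to[0,1]$ equal to $1$ on $A$ and $0$ on $B$, and define
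$$g=\varepsilon\big(\chi\,\Gamma_0\circ N-(1-\chi)\,\Gamma_1\circ N\big).$$
Then $\|g\|\le2\varepsilon$.

For $y\in A$ and $x\in B$, we have $g(y)-g(x)=\varepsilon\sum_ia_iu_i$, where $a_i\ge0$, $\sum_i a_i=2$, and at most four $a_i$ are nonzero. Some index $i\ge\lfloor\max\{N(x),N(y)\}\rfloor$ has $a_i\ge1/2$. As long as a later index has coefficient greater than $a_i/12$, replace $i$ by that index. After at most three replacements, $a_i\ge\beta$ and $a_j\le a_i/12$ for all $j>i$. Therefore
$$\mu_i\big((f+g)(y)-(f+g)(x)\big)\le\tau+\varepsilon(2\tau-a_i+a_i/2)\le-\varepsilon\beta/4.$$
Since $\mu_i\in C^*$ has norm one, (3.1) follows. □

For the rest of the paper, $X$ is compact. For continuous $f$, well-posedness at an optimal solution $y$ is then equivalent to $f^{-1}(f(y))=\{y\}$, since every cluster point $x$ of a minimizing sequence satisfies $f(x)\le f(y)$.

If $Y$ is infinite-dimensional, Theorem 3.1 for the cone $\{0\}$ shows that a generic $f$ is injective, so no cone causes any difficulty. If $Y=\mathbb R^m$ and $C=\{0\}$, the question is the known problem of generic embeddings (see [14]). It remains to consider
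$$Y=\mathbb R^m,\qquad C\ne\{0\},\qquad k=m-\dim L.$$
Let $H=L^\perp$, and let $p$ be the orthogonal projection onto $H$. Let $Z$ be the union of all open subsets of $X$ of covering dimension less than $k$. By the countable sum theorem, $\dim Z<k$; here $\dim\emptyset=-1$.

We use Tietze's theorem, with preservation of the supremum norm, and the following facts about compact metric spaces.

**(D1)** If $\dim K<k$ and $z\in\mathbb R^k$, then the maps omitting $z$ are dense in $C(K,\mathbb R^k)$ [10, Chapter VI].

**(D2)** If $\dim K\ge k$, there is a map $q$ of $K$ into the closed unit ball of $\mathbb R^k$ such that every continuous $h$ with $\|h-q\|<1/2$ takes every value $z$ with $|z|<1/2$.

Indeed, [10, Chapter VI] provides, after rescaling, a map $q_0$ such that every map at distance less than $1$ from it has a zero. Let $q$ be $q_0$ followed by the radial retraction onto the ball. At a zero of $q_0+h-q-z$ we have $|q_0|<1$, so $q=q_0$ and $h=z$ there. The case $k=0$ is trivial.

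**(D3)** If $\dim(A\times B)\ge m$, then some nonempty open set of pairs of maps $A\to\mathbb R^m$, $B\to\mathbb R^m$ consists of pairs with intersecting images [8]. If $\dim(A\times B)<m$, then the pairs with disjoint images are dense, except possibly when $m=5$, $\dim A=\dim B=3$ and $\dim(A\times B)=4$. See [14] and the work of Dranishnikov, Repovš, Shchepin, Spież and Toruńczyk cited there.

**(D4)** If $A$ is finite-dimensional, then $\dim(A\times A)\ge2\dim A-1$ [7].

The next two lemmas show that coincidences of values can be kept away from the minimal values outside $Z$, but not inside $Z$.

**Lemma 3.2** *Let $A,B$ be disjoint compact sets with $A\subseteq X\setminus Z$, and with $B\subseteq X\setminus Z$ or $B\subseteq Z$. For all $f$ in a dense open subset of $C(X,\mathbb R^m)$, the set $f(A)\cap f(B)$ contains no minimal element of $f(X)$.*

*Proof* Fix $f$ and $\varepsilon>0$. If $B\subseteq X\setminus Z$, put $M=A\cup B$.

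If $B\subseteq Z$, put $M=A$. In this case we may assume that $f(B)$ meets each fiber of $p$ in a finite set. To arrange this, approximate $f|_B$ by $\sum_j\lambda_jw_j$, using a partition of unity with at most $k$ nonzero terms at each point and points $p(w_j)$ in general position. Then $p$ is injective on each of the finitely many resulting simplices.

Let $C^\circ$ be the interior of $C$ in $L$, and fix a unit vector $e\in C^\circ$. Pointedness gives $0\notin C^\circ$. For $x\in M$ and $t,r\in(0,\varepsilon)$, consider the sets
$$\Delta=f(x)-te+\{z\in H:|z|\le r\},\qquad S=f(x)-te+\{z\in H:|z|<r/2\}+C^\circ.$$
The set $S$ is open and convex, contains $f(x)$, and has $f(x)-te$ in its closure. When $B\subseteq Z$, choose $t,r$ so that $\Delta$ misses $f(B)$.

Finitely many such sets $S_i$, corresponding to distinct points $x_i$ and numbers $t_i,r_i$, cover $f(M)$. Increasing the $t_i$ slightly enlarges the $S_i$. We use this freedom to make the $\Delta_i$ pairwise disjoint, while keeping them disjoint from $f(B)$ when $B\subseteq Z$.

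Choose disjoint open neighborhoods $G_i$ of the $x_i$, each meeting only one of $A,B$, such that $f(G_i)\subseteq S_i$ and $|f-f(x_i)|<\varepsilon$ on $G_i$. Choose a compact neighborhood $K_i\subseteq G_i$ of $x_i$. Since $x_i\notin Z$, we have $\dim K_i\ge k$.

Let $\lambda_i:X\to[0,1]$ be continuous, supported in $G_i$, and equal to $1$ on an open set $N_i\supseteq K_i$. Extend the map given by (D2) on $K_i$ to a map $q_i$ of $X$ into the unit ball of $H$ that vanishes outside $N_i$. Define
$$f'=(1-\lambda_i)f+\lambda_i\big(f(x_i)-t_ie\big)+r_iq_i\quad\text{on }G_i,$$
and put $f'=f$ elsewhere. Then $\|f'-f\|\le3\varepsilon$, and convexity gives $f'(G_i)\subseteq S_i\cup\Delta_i$. The disjointness conditions imply
$$f'(A)\cap f'(B)\subseteq\bigcup_iS_i.$$

The open sets $S_i+se$ increase to $S_i$ as $s\downarrow0$. By compactness, there is $s>0$ such that, for all $h$ sufficiently close to $f'$,
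$$h(A)\cap h(B)\subseteq\bigcup_i(S_i+se).$$
We may also require that $\|h-f'\|<r_i/2$ for all $i$, and that $se-z\in C$ for all $z\in L$ with $|z|\le\|h-f'\|$.

Let $w\in S_i+se$. By (D2), some $x\in K_i$ satisfies $p(h(x))=p(w)$. The $L$-component of $f'(x)$ equals that of $f(x_i)-t_ie$. Hence $w-h(x)\in C^\circ+C\subseteq C^\circ$, and $w$ is not minimal in $h(X)$. □

**Lemma 3.3** *Let $A,B\subseteq X$ be disjoint and compact. Let $O\subseteq C(X,\mathbb R^m)$ be an open set such that every $f\in O$ satisfies*
$$f(A)\cap f(B)\ne\emptyset,\qquad pf(A)\cap pf(X\setminus Z)=\emptyset.$$
*For generic $f\in O$, the set $f(A)\cap f(B)$ contains a minimal element of $f(X)$.*

*Proof* Let $G\subseteq O$ be nonempty and open, and let $T\subseteq\mathbb R^m$ be compact. Call $(G,T)$ *linked* if every $f\in G$ satisfies
$$T\cap f(A)\cap f(B)\neq\emptyset,\qquad p(T)\cap pf(X\setminus Z)=\emptyset.$$
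Every nonempty open subset of $O$ contains the first member of a linked pair: take a small ball about one of its elements $f_0$, and a small closed neighborhood of $f_0(A)$.

Linked pairs can be split. If $T$ is a finite union of compact sets $T_j$, then $(G',T_j)$ is linked for some $j$ and some nonempty open $G'\subseteq G$. Indeed, the finitely many closed sets $\{f:T_j\cap f(A)\cap f(B)\neq\emptyset\}$ cover $G$.

Put $C_\varepsilon=\{z\in C:|z|\ge\varepsilon\}$. We claim that every linked pair $(G,T)$ can be shrunk to a linked pair $(G',T')$ with
$$h(X)\cap(T'-C_\varepsilon)=\emptyset\qquad(h\in G'). \tag{3.2}$$

By splitting, assume that $\operatorname{diam}T<\varepsilon/2$. Fix $f\in G$. The closed set $R=T-C_\varepsilon$ has positive distance from $T$. It also misses $f(X\setminus Z)$, because $p(R)\subseteq p(T)$. For small $r>0$, the ball $U(f,r)$ lies in $G$, and the compact sets
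$$E=\{x:\operatorname{dist}(f(x),T)\le r\},\qquad E'=\{x:\operatorname{dist}(f(x),R)\le r\}$$
are disjoint, with $E'\subseteq Z$. For $h\in U(f,r)$ we have $h^{-1}(T)\subseteq E$ and $h^{-1}(R)\subseteq E'$.

For each $w\in T$, (D1) provides a map $h_w:E'\to\mathbb R^m$ with $\|h_w-f|_{E'}\|<r/2$ and $p(w)\notin ph_w(E')$. Then $ph_w(E')$ misses $p(T_w)$ for some compact neighborhood $T_w$ of $w$ in $T$. Taking a finite subcover and splitting, we obtain a linked pair $(G_1,T_w)$ with $G_1\subseteq U(f,r/2)$.

Choose $h_1\in G_1$. By Tietze's theorem, some $h_0\in U(f,r)$ equals $h_1$ on $E$ and $h_w$ on $E'$. Let $G'\subseteq U(f,r)$ be a sufficiently small ball about $h_0$.

Every $h\in G'$ agrees on $E$ with a member of $G_1$, again by Tietze's theorem. The points of $A$ and $B$ at which that member takes a common value in $T_w$ lie in $E$. Thus $(G',T_w)$ is linked. Also, $ph(E')$ misses $p(T_w)$, which gives (3.2) with $T'=T_w$. This proves the claim.

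In the Banach–Mazur game on $O$, the second player uses the claim with $\varepsilon=1/n$ at the $n$th move. This produces linked pairs $(G_n,T_n)$ that decrease in both components. If $f\in\bigcap_nG_n$, the nonempty compact sets $T_n\cap f(A)\cap f(B)$ have a common point $w$. By (3.2), $f(X)$ misses $w-C_{1/n}$ for every $n$. Hence $w$ is minimal. □

**Theorem 3.2** *Let $X$ be a compact metric space, and let $C\ne\{0\}$ be a closed pointed convex cone in $\mathbb R^m$ whose span has codimension $k$. Let $Z$ be the largest open subset of $X$ with $\dim Z<k$. The following are equivalent:*

(a) *for generic $f\in C(X,\mathbb R^m)$, the problem $(X,f,\le)$ is well-posed at every optimal solution;*

(b) *$\dim(Z\times Z)<m$.*

*Proof* Assume (b). There is a countable family of pairs of disjoint compact sets, each set contained in $Z$ or in $X\setminus Z$, such that any two distinct points lie in the two members of some pair. For each pair $(A,B)$, it suffices to show that $f(A)\cap f(B)$ generically contains no minimal value.

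If one of the two sets lies in $X\setminus Z$, this is Lemma 3.2. If both lie in $Z$, then $\dim(A\times B)<m$. The exceptional case of (D3) cannot occur, since $m=5$ and $\dim A=3$ would give $\dim(Z\times Z)\ge5$ by (D4). So (D3) and Tietze's theorem show that $f(A)\cap f(B)=\emptyset$ on a dense open set.

Assume that (b) fails. Then $Z\neq\emptyset$ and $k\ge1$. The space $Z\times Z$ is the union of its diagonal, which is $\sigma$-compact and has dimension less than $m$, and countably many products $A\times B$ of disjoint compact subsets of $Z$. By the countable sum theorem, one of these products has dimension at least $m$.

Take a pair of maps on $A$ and $B$ from the open set in (D3). Extend it to a map $f_0$ on $X$ that is constant on $X\setminus Z$, with a value whose projection lies outside $pf_0(A)$. A small ball $O$ about $f_0$ satisfies the hypotheses of Lemma 3.3. Thus a generic $f\in O$ attains some minimal value twice, and (a) fails. □

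**Corollary 3.1** *Let $C$, $m$ and $k$ be as in Theorem 3.2.*

(a) *Let $X=[0,1]^n$. If $n\ge k$ or $2n<m$, then a generic problem is well-posed at every solution. If $m/2\le n<k$, then a generic problem is ill-posed at some solution.*

(b) *Well-posedness at every solution is generic on every compact metric space if and only if $k\le\dim L+1$.*

*Proof* For the cube, $Z=\emptyset$ if $n\ge k$, and $Z=X$ otherwise. This gives the first assertion of (a).

Let $m/2\le n<k$, so that $1\le m-n\le n$. Given $f$, choose disjoint cubes $A,B$ of dimensions $n$ and $m-n$ inside a small ball of $X$. Change $f$ slightly so that it maps them affinely onto small concentric cubes parallel to complementary coordinate subspaces. By Brouwer's theorem, the images of $A$ and $B$ intersect for all nearby maps. Hence Lemma 3.3 applies in a nonempty open subset of every nonempty open set, which proves the second assertion.

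For (b), we always have $\dim(Z\times Z)\le2k-2$ when $Z\ne\emptyset$. This is less than $m$ when $k\le\dim L+1$. Otherwise the cube $[0,1]^{k-1}$ falls under the second case of (a). □

**Corollary 3.2** *For continuous $h:[0,1]^n\to\mathbb R$ and $q:[0,1]^n\to\mathbb R^k$, with $n,k\ge1$, consider the problems*
$$\text{minimize } h(x)\quad\text{subject to }q(x)=t.$$
*If $n\ge k$ or $2n\le k$, then for generic $(h,q)$ the solution is unique for every feasible $t$. If $k/2<n<k$, then for generic $(h,q)$ there is a $t$ with at least two solutions.*

*Proof* Apply Corollary 3.1 (a) to $f=(h,q)$ and $C=[0,\infty)\times\{0\}\subseteq\mathbb R^{1+k}$. The optimal solutions for this order are exactly the solutions of the constrained problems, as $t$ ranges over the feasible values. □

**Remark 3.1** It is essential in Corollary 3.2 that the constraints are perturbed too. Take $n=2$ and $k=1$, let $q$ be the parameter coordinate, and let $h$ be the function in [16, Example 1.4]. No sufficiently small continuous perturbation of $h$ alone gives uniqueness for every $t$, since the unique minimizers would form a continuous selection of the kind excluded there.
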